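\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{G_{\Gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Every Connected Graph is an Agenda Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In iterative judgment aggregation, agents seek a consensus by moving on a graph of judgments. One such graph is the Model graph, which joins two rational judgments when no rational judgment lies between them. We ask which graphs arise in this way, and show that every finite connected graph does. One issue per edge suffices, in an agenda made of premises and conjunctions of two premises. If a graph with $\nu$ vertices and diameter $D$ need only appear as a convex subgraph, which is enough to reproduce the iteration on it, then the least number of issues is $\Theta(D+\log\nu)$, for every connected graph. We apply these constructions to the iteration algorithm of Slavkovik and Jamroga on the Model graph, for any fixed number of agents greater than three. A consensus can be reached with probability one and yet require a number of rounds exponential in the number of issues. For constraints given as propositional formulas, deciding whether a consensus is reached is PSPACE-complete.
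\end{abstract}

\section{Introduction}

Judgment aggregation studies how a group can take a common position on several logically connected questions \cite{ListPettit}. Many of its methods depend on a notion of closeness between positions. Duddy and Piggins \cite{DP} proposed one that respects the logic of the problem: two rational judgments are neighbours when no rational compromise lies between them, and distance is the length of a shortest chain of neighbours. Slavkovik and Jamroga \cite{SJ} call the resulting agenda graph the \emph{Model graph}, and use it to describe consensus building. In each round of their algorithm, every agent who can get closer to the others steps to an adjacent judgment.

Whether the agents meet depends on the shape of the graph. The analysis in \cite{SJ} accordingly proceeds through trees, cycles and bounds on the degree. This raises a prior question: \emph{which shapes can a Model graph have?} Any structure imposed by the logical origin of the graph could be used to study the algorithm. There are reasons to expect some. Judgments are vertices of a hypercube, and a graph as small as $K_{2,3}$ has no isometric embedding in a hypercube, even after scaling \cite{DL}. Agendas on which majority voting is always rational give only median graphs \cite{NP,PS}. We are not aware of earlier work on the question for general agendas.

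We show that connectedness is the only restriction. Every finite connected graph is the Model graph of an agenda with one issue per edge (Theorem~\ref{th:exact}). The agenda resembles that of the doctrinal paradox. It has premises, constrained in pairs, and conclusions, each of which is the conjunction of two premises.

This leaves the possibility that complicated graphs need many issues, so that agendas with few issues remain well behaved. The agents, however, never leave the convex hull of their initial judgments, so for them only convex subgraphs matter. We prove that a connected graph with $\nu$ vertices and diameter $D$ is a convex subgraph of a Model graph on $O(D+\log\nu)$ issues. For every graph this is optimal up to an absolute constant factor (Theorem~\ref{th:convex}). A third construction uses somewhat more issues, but turns a short formula describing the graph into a short constraint (Theorem~\ref{th:short}).

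One motivation for iteration is that it may be cheaper than aggregation in a single step. Our constructions show that on the Model graph it can be far more expensive. For every fixed number $n>3$ of agents, there are agendas with $m$ issues on which a consensus is reached with probability one, but only after $2^{\Omega(m)}$ rounds (Theorem~\ref{th:slow}). Deciding whether a consensus is reached, given the constraint as a formula, is PSPACE-complete (Theorem~\ref{th:pspace}). The lower bound known before was the coNP-hardness of a single round \cite{SJ}.

Section~\ref{sec:pre} recalls the framework. Section~\ref{sec:exact} realises graphs exactly, and Section~\ref{sec:few} realises them as convex subgraphs. Section~\ref{sec:cost} derives the results on consensus. We compare with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:pre}

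All graphs are finite, simple and undirected, paths do not repeat vertices, and logarithms are binary.

\para{Judgments.}
An \emph{agenda} $\A$ is a set of $m$ propositional variables, called \emph{issues}, and a \emph{judgment} is an element of $\{0,1\}^{\A}$. The value $1$ accepts an issue and $0$ rejects it. A \emph{constraint} $\Gamma$ is a satisfiable formula over $\A$, with no auxiliary variables. Its models are the \emph{rational} judgments. Every nonempty set of judgments is the set of models of some constraint. We write $d_h$ for the Hamming distance.

\para{The Model graph.}
The \emph{box} $B(J,J')$ consists of all judgments that agree with $J$ and $J'$ wherever these two agree. Those issues are \emph{fixed} in the box, and the others are \emph{free}. A member of the box other than $J$ and $J'$ is \emph{between} them. The \emph{Model graph} $\G$, written $G^m_{\A,\Gamma}$ in \cite{SJ}, has the rational judgments as vertices. Two of them are adjacent when no rational judgment is between them. We write $d$ for path distance. A set of vertices is \emph{convex} if it contains all shortest paths between its members.

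\begin{example}\label{ex:triangle}
The constraint $\varphi_3\leftrightarrow(\varphi_1\wedge\varphi_2)$ of the doctrinal paradox has a $4$-cycle as its Model graph. Adding the clause $\varphi_1\vee\varphi_2$ leaves the judgments $(1,1,1)$, $(0,1,0)$ and $(1,0,0)$. None is between the other two, so the Model graph is now a triangle. Thus the exclusion of $3$-cycles in \cite[Observation~2]{SJ} does not hold for Model graphs.
\end{example}

\begin{lemma}\label{lem:path}
Any two rational judgments $J,J'$ are joined in $\G$ by a path inside $B(J,J')$ whose edges have Hamming lengths summing to $d_h(J,J')$. In particular, $\G$ is connected and has diameter at most $m$.
\end{lemma}
\begin{proof}
If $J$ and $J'$ are distinct and not adjacent, take a rational $J''$ between them. Then $d_h(J,J')=d_h(J,J'')+d_h(J'',J')$, and the two smaller boxes lie in $B(J,J')$. The claim follows by induction on $d_h(J,J')$.
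\end{proof}

\para{Agents and iteration.}
A \emph{profile} $P=(J_1,\dots,J_n)$ assigns a vertex to each of $n$ agents. The \emph{gain} of agent $i$ from a step to a neighbour $J$ of $J_i$ is
\[
\sum_{j\neq i}\bigl(d(J_i,J_j)-d(J,J_j)\bigr).
\]
In each round of the \emph{iteration algorithm} of \cite{SJ}, all agents who have a step of positive gain simultaneously take a step of maximum gain, and the others stay.\footnote{This is the rule described in the text of \cite{SJ}. The pseudocode there, read literally, optimises over the whole convex hull rather than over the adjacent judgments. We do not consider that variant.} Ties are broken independently and uniformly at random. The algorithm stops when nobody can move, and it \emph{reaches a consensus} if all agents then occupy one vertex. Steps are required in \cite{SJ} to stay in the convex hull of $P$. This is automatic, because a step of positive gain follows a shortest path to some other agent. The algorithm makes sense on any connected graph.

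The corresponding one-step rule $F^{d,\Sigma}$ selects as \emph{winners} the vertices $J$ that minimise $\sum_j d(J,J_j)$.

\section{Exact Realisation}\label{sec:exact}

Let $H=\langle V,E\rangle$ be a connected graph with at least one edge. We encode a spanning tree of $H$ by premises, and add a conclusion for each remaining edge. A new issue that creates one edge could also create unwanted ones. Breadth-first search gives a tree for which this does not happen.

Order $V$ as it is discovered by a breadth-first search from a root $r$, and let $p(v)<v$ be the parent of $v\neq r$. We use two standard properties of this order:
\begin{description}
\item[(B1)] $p(v)$ is the earliest neighbour of $v$;
\item[(B2)] if $p(u)<p(v)$, then $u<v$.
\end{description}
By (B1), all edges at $r$ are tree edges. Let $T_a$ consist of $a$ and its descendants.

The agenda has a \emph{premise} $\varphi_a$ for each vertex $a\neq r$ and a \emph{conclusion} $\varphi_{ab}$ for each non-tree edge $ab$. This makes $|E|$ issues. The constraint $\Gamma_H$ is the conjunction of
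\begin{align*}
&\varphi_{p(a)}\rightarrow\varphi_a &&\text{for all $a\neq r$ with $p(a)\neq r$,}\\
&\varphi_a\vee\varphi_b &&\text{for all distinct $a,b$ with the same parent,}\\
&\varphi_{ab}\leftrightarrow(\varphi_a\wedge\varphi_b) &&\text{for all non-tree edges $ab$.}
\end{align*}
The first two lines say that the vertices whose premises are rejected form, together with $r$, a path descending from $r$. Hence there is exactly one rational judgment $J^v$ for each vertex $v$, namely the one whose path ends at $v$. It satisfies
\[
J^v(\varphi_a)=0\iff v\in T_a,\qquad J^v(\varphi_{ab})=0\iff v\in T_a\cup T_b .
\]
Figure~\ref{fig:k23} shows an example.

\begin{figure}[ht]\centering
\begin{tabular}{|c||cccc|cc|}\hline
 & $\varphi_a$ & $\varphi_b$ & $\varphi_c$ & $\varphi_f$ & $\varphi_{bf}$ & $\varphi_{cf}$\\ \hline
$J^r$ & 1&1&1&1&1&1\\
$J^a$ & 0&1&1&1&1&1\\
$J^b$ & 1&0&1&1&0&1\\
$J^c$ & 1&1&0&1&1&0\\
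$J^f$ & 0&1&1&0&0&0\\ \hline
\end{tabular}
\caption{The rational judgments for $K_{2,3}$ with parts $\{r,f\}$ and $\{a,b,c\}$, searched in the order $r,a,b,c,f$.}\label{fig:k23}
\end{figure}

\begin{lemma}\label{lem:bfs}
Let $ab$ be a non-tree edge with $a<b$. Then every vertex of $T_a\setminus\{a\}$ comes after $b$, and $T_a\cap T_b=\emptyset$.
\end{lemma}
\begin{proof}
Since $p(b)\neq a$, (B1) gives $p(b)<a$. By (B2), $b$ precedes every child of $a$, and hence every proper descendant of $a$. Thus $b\notin T_a$. Also $a\notin T_b$, because $a<b$. So the two subtrees are disjoint.
\end{proof}

\begin{lemma}\label{lem:edge}
If $ab\in E$, then no rational judgment is between $J^a$ and $J^b$.
\end{lemma}
\begin{proof}
Let $J^v\in B(J^a,J^b)$. Then $v$ lies on the tree path from $a$ to $b$. Otherwise some tree edge would separate $v$ from both $a$ and $b$, and $J^v$ would differ from both $J^a$ and $J^b$ on the premise of its lower end. If $ab$ is a tree edge, we are done.

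If it is not, then $J^a$ and $J^b$ both reject $\varphi_{ab}$, so $v\in T_a\cup T_b$. These subtrees are disjoint by Lemma~\ref{lem:bfs}, so the tree path meets them only in $a$ and $b$.
\end{proof}

\begin{lemma}\label{lem:nonedge}
If $x<y$ and $xy\notin E$, then $J^{p(y)}$ is between $J^x$ and $J^y$.
\end{lemma}
\begin{proof}
The vertex $p(y)$ is neither $x$ nor $y$. It suffices to show that $J^x$ agrees with $J^{p(y)}$ on every issue on which $J^y$ and $J^{p(y)}$ differ. The only subtree $T_a$ that separates $y$ from its parent is $T_y$. So such an issue is $\varphi_y$, or $\varphi_{ay}$ for a non-tree edge $ay$. It is rejected by $J^y$, and therefore accepted by $J^{p(y)}$.

We show that $J^x$ accepts it too. As $x<y$, we have $x\notin T_y$. Consider a non-tree edge $ay$. If $a>y$, then all of $T_a$ comes after $y$. If $a<y$, then by Lemma~\ref{lem:bfs} the only member of $T_a$ before $y$ is $a$, and $a\neq x$ because $a$ is adjacent to $y$. In both cases $x\notin T_a$.
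\end{proof}

Lemmas~\ref{lem:edge} and~\ref{lem:nonedge} say that $v\mapsto J^v$ is an isomorphism. Together with Lemma~\ref{lem:path}, they answer our question.

\begin{theorem}\label{th:exact}
A graph is isomorphic to a Model graph if and only if it is connected. A connected graph $H$ with $e\geq1$ edges is isomorphic to the Model graph of $\Gamma_H$, which has $e$ issues and can be written with clauses of at most three literals.
\end{theorem}

Neither bound in the theorem can be lowered for all graphs.

\begin{proposition}\label{prop:sharp}
If $\G$ is a tree with $e$ edges, then there are at least $e$ issues. If $\Gamma$ is a conjunction of clauses with at most two literals, then $\G$ has no triangle.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:path}, the rational judgments accepting an issue induce a connected subgraph, and so do those rejecting it. In a tree, each issue therefore changes value along at most one edge, while every edge changes some issue.

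Clauses with at most two literals are preserved by the issue-wise majority of three judgments. This majority lies in the box of each two of the three. For a triangle it would be an endpoint of all three edges, which is impossible.
\end{proof}

\section{Realisation with Few Issues}\label{sec:few}

We now allow rational judgments that do not correspond to vertices of $H$, provided that they offer no shortcuts.

\begin{definition}
Let $K\geq1$ be an integer. A set $S$ of rational judgments is a \emph{$K$-isolated copy} of $H$ if it induces a subgraph of $\G$ isomorphic to $H$, and every path that has both ends in $S$ and visits a vertex outside $S$ has length greater than $K$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $S$ be a $K$-isolated copy of a connected graph $H$ of diameter $D$, and let $P$ be a profile in $S$. If $K\geq D$, then $S$ is convex, and the iteration algorithm started at $P$ has the same runs, with the same probabilities, in $\G$ as in $H$. If $K\geq2D$, then $F^{d,\Sigma}(P)$ is also the same in both graphs.
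\end{lemma}
\begin{proof}
If $K\geq D$, a path between members of $S$ that leaves $S$ is not shortest. So $S$ is convex, its distances are those of $H$, and every step of positive gain stays in $S$.

Let $K\geq2D$ and $u\notin S$, and let $s\in S$ be nearest to $u$. We claim that $d(s,t)<d(u,t)$ for all $t\in S$, so that $u$ is not a winner. This is clear if $d(u,t)>D$. Otherwise, let $s'$ be the first vertex of $S$ on a shortest path from $u$ to $t$. There is a walk from $s$ through $u$ to $s'$ of length at most $2D$ whose inner vertices are all outside $S$. Isolation forces $s'=s$, and the claim follows.
\end{proof}

\subsection{The Optimal Number of Issues}

We place the vertices of $H$ at random in the hypercube, and forbid exactly the judgments that would destroy an edge of $H$. Forbidding them creates other edges as well. We must show that these are of no use for travelling quickly between vertices of $H$.

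\begin{lemma}\label{lem:random}
There is an absolute constant $C$ with the following property. If $H$ has $\nu\geq2$ vertices, $K\geq1$ and $m\geq C(K+\log\nu)$, then some Model graph on $m$ issues contains a $K$-isolated copy of $H$.
\end{lemma}
\begin{proof}
Choose $\max\{\nu,5\}$ judgments independently and uniformly. Consider the event that every five of them show each of the $32$ possible patterns on between $7m/256$ and $9m/256$ issues. By Chernoff's inequality, it fails with probability at most $64\max\{\nu,5\}^5\exp(-m/6144)$, which is less than $1$ for large $C$. Fix a choice for which it holds. Identify the vertices of $H$ with $\nu$ of the chosen judgments, and call these \emph{words}. Counting patterns gives the following facts.
\begin{enumerate}
\item[(a)] Two words differ on at least $7m/16$ issues, and no word is between two others.
\item[(b)] For distinct pairs of words $\{x,y\}$ and $\{x',y'\}$, at least $7m/32$ issues are free in $B(x,y)$ and fixed in $B(x',y')$.
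\item[(c)] The boxes of two disjoint pairs of words are at Hamming distance at least $7m/64>2$.
\item[(d)] For distinct words $x,y_1,\dots,y_4$, there are at most $9m/128$ issues on which all four $y_i$ differ from $x$.
\end{enumerate}
Declare a judgment rational unless it is between the two ends of an edge of $H$. By (a), all words are rational. All edges of $H$ are then edges of the Model graph, and we call its other edges \emph{extra}. A judgment is \emph{near} a word if their Hamming distance is at most $3m/32$, and \emph{remote} if it is near no word. By (a), judgments near different words differ on at least $m/4$ issues.

\para{Claim 1.} \emph{No extra edge joins judgments near different words.}

Let $u,v$ be rational and near distinct words $x,y$ respectively, and suppose that $uv$ is not an edge of $H$. All but at most $3m/16$ of the issues free in $B(x,y)$ are free in $B(u,v)$. By (b), the box of any other pair of words fixes at least $m/32$ issues that are free in $B(u,v)$. Together, these boxes cover at most a fraction $\nu^2 2^{-m/32}\leq1/4$ of $B(u,v)$.

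If $xy$ is an edge of $H$, we must also account for $B(x,y)$. Its only rational members are $x$ and $y$, and $\{u,v\}\neq\{x,y\}$, so it misses $u$ or $v$. It therefore covers at most half of $B(u,v)$. In either case, at least a quarter of $B(u,v)$ is rational. This box has at least $2^{m/4}>8$ members, so $u$ and $v$ are not adjacent.

\para{Claim 2.} \emph{An edge with a remote end has Hamming length at most $3$.}

Let $uv$ be an edge with $u$ remote, and suppose that $u$ and $v$ differ on four distinct issues $\varphi_1,\dots,\varphi_4$, and possibly on others. Flipping $\varphi_i$ in $u$ gives a judgment $u_i$ between $u$ and $v$. It is not rational, so it lies in the box $B_i$ of some edge $e_i$ of $H$. Since $u$ is rational and is not a word, $u\notin B_i$. Hence $\varphi_i$ is the unique issue fixed in $B_i$ on which $u$ takes the opposite value. In particular, the four edges $e_i$ are distinct.

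As $d_h(u_i,u_j)=2$ for $i\neq j$, these edges pairwise intersect by (c). Four distinct, pairwise intersecting edges have a common end, so $e_i=xy_i$ for some word $x$. Any issue other than $\varphi_1,\dots,\varphi_4$ on which $u$ differs from $x$ is free in all four boxes. By (d), $d_h(u,x)\leq9m/128+4\leq3m/32$. This contradicts the remoteness of $u$.

\smallskip
Now take a path of extra edges from a word $x$ to another word. Let $v$ be its first vertex near a word other than $x$, and let $u$ be the last vertex before $v$ that is near $x$. The vertices of the path strictly between $u$ and $v$ are remote, and by Claim~1 there is at least one. By Claim~2, every edge of this segment has Hamming length at most $3$. As $d_h(u,v)\geq m/4$, the path has at least $m/12>K$ edges.

In particular, no extra edge joins two words, so the words induce $H$. A path between words that visits another vertex contains a path of extra edges between two words. The copy is therefore $K$-isolated.
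\end{proof}

\begin{theorem}\label{th:convex}
Let $H$ be a connected graph with $\nu\geq2$ vertices and diameter $D$. The least number of issues for which some Model graph has a convex induced subgraph isomorphic to $H$ is $\Theta(D+\log\nu)$, with absolute constants. With $O(D+\log\nu)$ issues one can also ensure that, on all profiles in the copy, both the iteration algorithm and $F^{d,\Sigma}$ behave as they do in $H$.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemmas~\ref{lem:random} and~\ref{lem:transfer} with $K=2D$. For the lower bound, $2^m\geq\nu$. A convex subgraph preserves distances, so also $m\geq D$ by Lemma~\ref{lem:path}.
\end{proof}

The saving can be exponential. A star with $\nu$ vertices needs $\nu-1$ issues as a Model graph, by Proposition~\ref{prop:sharp}, and only $\Theta(\log\nu)$ as a convex subgraph.

\subsection{Short Constraints}

The constraint in Lemma~\ref{lem:random} may be exponentially long in $m$. For complexity results we need a version in which a short description of the graph gives a short constraint.

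\begin{theorem}\label{th:short}
Let $H$ be a graph on $\{0,1\}^k$ whose adjacency relation is given by a propositional formula $\psi(x,y)$, and let $K\geq1$. In time polynomial in $k$, $K$ and the length of $\psi$, one can construct a constraint on $(K+1)\binom{k+1}{2}$ issues whose Model graph contains a $K$-isolated copy of $H$. The judgment representing a given vertex is computable in polynomial time.
\end{theorem}
\begin{proof}
Let $L=K+1\geq2$. A \emph{point} is a symmetric matrix $u=(u_{ij})_{0\leq i,j\leq k}$ with zero diagonal and entries in $\{0,\dots,L\}$. The issues are the statements ``$u_{ij}\geq\ell$'' for $i<j$ and $1\leq\ell\leq L$. We include in the constraint the implications between these statements, so that every rational judgment is a point. A point is in the box of two others exactly when each of its entries lies weakly between theirs.

An entry is \emph{extreme} if it equals $0$ or $L$. The \emph{type} of a point records which entries are extreme, and their values. A point is \emph{admissible} if, for all $i,j,l$,
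\begin{equation}\label{eq:adm}
u_{ij}\text{ and }u_{jl}\text{ are extreme}\quad\Longrightarrow\quad u_{il}=|u_{ij}-u_{jl}|.
\end{equation}
Admissibility depends only on the type. We represent $x\in\{0,1\}^k$ by the admissible point $c(x)_{ij}=L|x_i-x_j|$, where $x_0=0$.

For points $u,v$, obtain $u\triangleright v$ from $u$ by moving each extreme entry that differs from the corresponding entry of $v$ one unit towards it. This point lies in $B(u,v)$. Its extreme entries are exactly those at which $u$ and $v$ have the same extreme value. By (\ref{eq:adm}), it is admissible whenever $u$ and $v$ are.

Say that a point \emph{spans} a pair of distinct vertices $\{x,y\}$ if it has the type of $c(x)\triangleright c(y)$. We declare rational the admissible points that span no edge of $H$. Every $c(x)$ is rational, since all its entries are extreme.

\para{Edges of $H$ give edges of the Model graph.}
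Let $xy$ be an edge and $Z=\{i: x_i\neq y_i\}$. Call the entry $ij$ \emph{crossing} if exactly one of $i,j$ is in $Z$. The points $c(x)$ and $c(y)$ take opposite extreme values on the crossing entries and agree elsewhere. So the points in their box are those that agree with $c(x)$ on all non-crossing entries.

Let $u$ be such a point, and let it be admissible. If no crossing entry of $u$ is extreme, then $u$ spans $\{x,y\}$. Otherwise $u$ agrees with one of the two points, say $c(x)$, on some crossing entry $ij$. For $i'$ on the side of $i$ and $j'$ on the side of $j$, condition (\ref{eq:adm}) determines first $u_{i'j}$ and then $u_{i'j'}$. So $u=c(x)$. Hence the box has no rational members besides $c(x)$ and $c(y)$.

\para{Every other edge changes each entry by at most one.}
Let $uv$ be an edge of the Model graph. Suppose first that $u\triangleright v$ spans an edge $xy$ of $H$. Then $u$ and $v$ both agree with $c(x)$ on the non-crossing entries, so $\{u,v\}=\{c(x),c(y)\}$ by the preceding argument.

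Otherwise every point of the type of $u\triangleright v$ is rational. If $|u_{ij}-v_{ij}|\geq2$, replace the entry $ij$ (and $ji$) of $u\triangleright v$ by a value strictly between $u_{ij}$ and $v_{ij}$. The type is unchanged, so we obtain a rational point between $u$ and $v$, a contradiction.

Distinct points $c(x)$ and $c(y)$ differ by $L$ in some entry. A path between them that uses only these other edges thus has length at least $L>K$. It follows that the points $c(x)$ form a $K$-isolated copy of $H$.

\para{The constraint is short.}
Condition (\ref{eq:adm}) is a formula with $O(k^3)$ literals. For an admissible $u$, the relation ``$u_{ij}$ is extreme'' is an equivalence relation, and $u$ spans a pair exactly when there are two classes. This means that, for some $a$, the entry $u_{0a}$ is not extreme, while for every $i$ one of $u_{0i},u_{ai}$ is extreme. The pair is then given by
\[
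x_i=y_i=u_{0i}/L\ \text{ if $u_{0i}$ is extreme,}\qquad x_i=1-y_i=u_{ai}/L\ \text{ otherwise.}
\]
For fixed $a$, each $x_i$ and $y_i$ is a formula of constant size in the issues. Substitute these formulas into $\psi$, conjoin the conditions on $a$, and take the disjunction over $a\in\{1,\dots,k\}$. The result has polynomial size and says that $u$ spans an edge.
\end{proof}

\section{The Cost of Consensus}\label{sec:cost}

To exhibit a behaviour of the iteration algorithm with few issues, it is now enough to exhibit it on any graph of small diameter. We construct a graph on which every agent keeps stepping towards the others, but the simultaneous steps leave the agents as far apart as before. In the meantime they explore another graph of our choice.

Fix $n>3$, and let $q$ be the largest integer of the same parity as $n$ with $3q\leq n-2$. Then
\begin{equation}\label{eq:q}
q\geq0,\qquad n-7\leq3q\leq n-2,\qquad n-1-q\text{ is odd and at least }3.
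\end{equation}
Let $R$ be a bipartite graph without isolated vertices. Call the vertices in its two parts \emph{even} and \emph{odd}, and let $s,t$ be even. The graph $H(R,t)$ consists of:
\begin{itemize}
\item $n$ disjoint copies of $R$, where $(i,x)$ denotes the vertex $x$ in copy $i$;
\item for each ordered pair $i\neq j$, a \emph{hub} adjacent to all even vertices of copy $i$ and all odd vertices of copy $j$;
\item a vertex $z$ adjacent to $(i,t)$ for each $i\leq n-q$.
\end{itemize}
Two vertices in different copies are at distance $2$ if they have different parity or are both adjacent to $z$, and at distance $3$ otherwise. Two distinct vertices of equal parity in the same copy are at distance $2$. Any two vertices in the copies are thus at distance at most $3$, and $H(R,t)$ has diameter at most $5$.

\begin{lemma}\label{lem:walk}
Run the iteration algorithm on $H(R,t)$, with each agent $i$ starting at $(i,s)$. If $s$ and $t$ are in different components of $R$, no run reaches a consensus. Otherwise a consensus is reached with probability $1$, and every run takes at least as many rounds as the distance from $s$ to $t$ in $R$.
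\end{lemma}
\begin{proof}
Call a profile \emph{spread} if each agent $i$ is in copy $i$ and all positions have the same parity. In a spread profile, let $T$ be the set of agents adjacent to $z$, and let $\tau=|T|$. Two agents are at distance $2$ if both are in $T$, and at distance $3$ otherwise. We compute the gain of each kind of step for agent $i$.

\emph{A step within her copy} puts her at distance $2$ from everybody else. It gains $n-1$ if $i\notin T$, and $n-\tau$ if $i\in T$.

\emph{A step to a hub} shared with copy $j$ leaves her at distance at least $2$ from agent $j$ and at least $3$ from the remaining agents. It gains at most $1$.

\emph{A step to $z$} is available if $i\in T$. It reduces her distance to the other members of $T$ from $2$ to $1$, and raises her distance to the last $q$ agents from $3$ to $4$. Her distance to the remaining agents stays $3$. It gains $\tau-1-q$.

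So the best steps of an agent outside $T$ are exactly those within her copy. For an agent in $T$, the gains $n-\tau$ and $\tau-1-q$ sum to $n-1-q$. By (\ref{eq:q}) they are different and the larger is at least $2$, so she does not use a hub either. She prefers $z$ exactly when
\begin{equation}\label{eq:threshold}
2\tau\geq n+q+2.
\end{equation}
As long as (\ref{eq:threshold}) fails, the agents perform independent random walks in their copies of $R$, and the profile remains spread.

Once (\ref{eq:threshold}) holds, all of $T$ moves to $z$. By (\ref{eq:q}) we then have $6\tau\geq4n-1$, and hence $3\tau\geq2n$. Consider any profile with $\sigma\geq2n/3$ agents at $z$. An agent leaving $z$ would gain at most $(n-\sigma)-(\sigma-1)<0$, so these agents stay. Any other agent gains at least $\sigma-(n-1-\sigma)$ from a step towards $z$, and at most $n-1-\sigma$ from any other step. The first number is the larger, and so is positive. All remaining agents therefore walk to $z$, and a consensus is reached.

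Thus a run reaches a consensus if and only if it meets (\ref{eq:threshold}). This requires some agent to walk from $s$ to $t$ within her copy, which proves the first assertion and the lower bound on the number of rounds.

Finally, let $s$ and $t$ be in the same component. In any spread profile of the run, the distances in $R$ from the agents' positions to $t$ have the same parity. By moving back and forth along an edge, we can extend shortest paths to walks of equal length. With positive probability the agents follow these walks until (\ref{eq:threshold}) holds. It holds at the latest when they all arrive, since then $\tau=n-q$ and $3q\leq n-2$. There are finitely many profiles, so (\ref{eq:threshold}) is eventually met with probability $1$.
\end{proof}

\begin{theorem}\label{th:slow}
Fix $n>3$. For all sufficiently large $m$, there are a constraint on $m$ issues and a profile of $n$ agents from which the iteration algorithm on the Model graph reaches a consensus with probability $1$, but every run takes $2^{\Omega(m)}$ rounds.
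\end{theorem}
\begin{proof}
Let $R$ be a path of even length $\ell$ with ends $s$ and $t$. Then $H(R,t)$ has $O(\ell)$ vertices. Lemma~\ref{lem:random} gives a $5$-isolated copy on $m$ issues for some even $\ell=2^{\Omega(m)}$. Now apply Lemmas~\ref{lem:transfer} and~\ref{lem:walk}.
\end{proof}

The order of the exponent is optimal for fixed $n$, because a shortest run to a consensus visits each of the at most $2^{nm}$ profiles at most once.

\begin{theorem}\label{th:pspace}
Fix $n>3$. Given a constraint as a propositional formula and a profile of $n$ agents, it is PSPACE-complete to decide whether the iteration algorithm on the Model graph reaches a consensus with positive probability. The same holds for reaching a consensus with probability $1$.
\end{theorem}
\begin{proof}
Adjacency in $\G$ is decidable in coNP, and distances are at most $m$. So distances, and the possible transitions between profiles, can be computed in polynomial space. A consensus has positive probability if and only if a unanimous profile is reachable. It has probability $1$ if and only if a unanimous profile is reachable from every reachable profile. Both conditions are in PSPACE by Savitch's theorem.

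For hardness, take a deterministic polynomial-space machine and an input. We may assume that there is a unique accepting configuration $\beta$, which has no successor. Let $\alpha$ be the initial configuration. Encode configurations as bit strings of equal length, so that the successor relation is a partial function on these strings, defined by a formula of polynomial size.

Let $R$ have an even vertex $(\gamma,0)$ and an odd vertex $(\gamma,1)$ for every string $\gamma$. Join $(\gamma,0)$ to $(\gamma',1)$ when $\gamma'$ equals $\gamma$ or is its successor. Put $s=(\alpha,0)$ and $t=(\beta,0)$. If the machine accepts, its computation connects $s$ to $t$. Conversely, the property that the computation from $\gamma$ reaches $\beta$ is preserved along every edge of $R$, in both directions. So $s$ and $t$ are connected if and only if the machine accepts.

Encode the vertices of $H(R,t)$ by strings of polynomial length $k$, and regard unused strings as isolated vertices. Adjacency is then given by a formula of polynomial size. Apply Theorem~\ref{th:short} with $K=5$. Since $H(R,t)$ is a component of the encoded graph, its image is itself a $5$-isolated copy. Start agent $i$ at the image of $(i,s)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:walk}, the probability of a consensus is $1$ if the machine accepts, and $0$ otherwise.
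\end{proof}

By comparison, the condition $d(J,J')\leq\ell$ is in $\Sigma^p_2$: guess a path of at most $m$ edges and check the adjacencies. Winner determination for $F^{d,\Sigma}$ therefore lies in the polynomial hierarchy. Unless that hierarchy equals PSPACE, predicting the iteration is strictly harder than aggregating in one step with the same distance.

\section{Related Work}\label{sec:related}

The distance on the Model graph is due to Duddy and Piggins \cite{DP}, and the iteration algorithm to Slavkovik and Jamroga \cite{SJ}. The latter observe that agents who move simultaneously can keep missing each other, and Lemma~\ref{lem:walk} builds on this effect. Our question is in the spirit of McGarvey's theorem \cite{McGarvey}, by which every tournament is a majority relation.

The closest realisation result is that of Puppe and Slinko \cite{PS}, who build on the median spaces of Nehring and Puppe \cite{NP}. They associate the same neighbour graph with a domain of linear orders. They show that the graphs of \emph{closed} Condorcet domains, those containing all their own majority relations for odd numbers of voters, are exactly the median graphs. Theorem~\ref{th:exact} shows that without closure every connected graph occurs. Replace each issue by a pair of alternatives, rank the pairs in a fixed order, and let the judgment decide the order within each pair. This preserves betweenness, and no majority cycle is possible.

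Graphs defined by the absence of an intermediate point also appear in geometry. For arbitrary finite metric spaces the realisation question is immediate, since a connected graph is recovered from its own path metric; see Szab\'o \cite{Szabo}. The difficulty in our setting is that the metric must embed in a hypercube, which path metrics in general do not \cite{DL}. In these terms, Theorem~\ref{th:exact} and Lemma~\ref{lem:path} say that every connected graph has positive integer edge lengths under which it embeds isometrically in a hypercube and each edge is the unique shortest path between its ends. The realisation problem for empty axis-parallel rectangles in the plane is studied by Liotta \emph{et al.} \cite{LLMW}.

Bose \emph{et al.} \cite{Bose} place vertices at random in a hypercube of logarithmic dimension to obtain obstacle representations, and Lemma~\ref{lem:random} starts from the same placement. In their model an edge is an unobstructed shortest path, and obstacles are not vertices. In ours an edge is an empty box, and the judgments that block non-edges are vertices through which the agents might travel. Claims~1 and~2 address this difference. The points $c(x)$ in Theorem~\ref{th:short} are scaled cut vectors. The argument for their adjacency is a discrete version of the fact that any two cuts are adjacent on the cut polytope \cite{BM} and on its relaxation by triangle inequalities \cite{DL}.

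The complexity of one-step rules, including distance-based ones, is studied by de Haan and Slavkovik \cite{dHS} and by Endriss \emph{et al.} \cite{EHLS}. Gopalan \emph{et al.} \cite{Gopalan} prove PSPACE-completeness for connectivity of the models of a formula under single flips. Their hardness comes from exponentially long shortest paths. A Model graph is always connected and has diameter at most $m$, so the hardness in Theorem~\ref{th:pspace} has to come from the interaction of the agents. The use of an undirected configuration graph in its proof is standard \cite{LP}.

\section{Conclusions}\label{sec:conc}

We have shown that the Model graphs are exactly the connected graphs. As a convex subgraph, a connected graph requires a number of issues that is determined, up to a constant factor, by its size and its diameter. A statement about the iteration algorithm that refers only to the graph thus holds on all Model graphs if and only if it holds on all connected graphs. For more than three agents, reaching a consensus can take exponentially many rounds in the number of issues, and predicting it is PSPACE-complete.

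We have not determined the number of issues needed for the exact realisation of dense graphs. The worst case over connected graphs with $\nu$ vertices lies between $\nu-1$ and $\binom{\nu}{2}$, by Proposition~\ref{prop:sharp} and Theorem~\ref{th:exact}. It would also be useful to know which syntactic classes of constraints guarantee that a consensus, when it can be reached at all, can be reached in polynomially many rounds.

\end{document}
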